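# A Short Proof of Language Identification in the Limit with Computational Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Saberi and Velegkas (2026) proved that every recursively enumerable language can be identified in the limit from examples accompanied by computational traces. They also proved a trichotomy for corrupted traces: finite automata tolerate a constant error rate, deterministic pushdown automata a diminishing rate, and Turing machines a bounded number of errors. We give a short, self-contained proof of these results, including the impossibility statements.

The difficult case is that of pushdown automata. Using one pigeonhole argument and one count, we show that a diminishing error rate can hide only boundedly many steps of any accepting run on a long input. This case then follows in the same way as the case of bounded errors. A single computable learner serves all three classes.

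## 1 Introduction

Language models often do better when they are shown the steps of a solution along with its answer (Wei et al., 2022). Peng, Saberi and Velegkas (2026), henceforth PSV, studied this effect in the model of Gold (1967). An adversary lists the words of an unknown language, and a learner must eventually settle on a correct description of it. From the words alone this is impossible, even for regular languages. PSV showed that it becomes possible when each word comes with the computation that accepts it. They have two main results, and we prove both.

**Informal Theorem 1** (PSV; Theorem 3.1 below). *Exact traces suffice to identify the language of any Turing machine (TM).*

**Informal Theorem 2** (PSV; Theorems 4.2, 4.3 and 4.6 below). *Suppose that an adversary edits the traces.*

- *Deterministic finite automata (DFAs) can be identified at every error rate below 1.*
- *Deterministic pushdown automata (DPDAs) can be identified if the error rate tends to 0, but not at any positive constant rate.*
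- *TMs can be identified if each trace has boundedly many errors, but not if the error rate merely tends to 0.*

Most of the work in the original proof goes into the positive result for DPDAs. PSV convert the automaton to a grammar and single out a principal path in a derivation tree. They then treat two cases, according to the size of the tree relative to that path, and the second case needs a double count of truncated paths. If the learner sees $s$ states in total, the argument balances the thresholds $s^3$, $s^5$, $2^{s^6}$ and $2^{s^7}$.

We prove a stronger intermediate statement that has an easier proof. Suppose that an accepting run makes $h$ visits to states the learner never sees. We keep *all* of these visits, together with $\ell$ input letters, and cut out as much of the rest as we can. The remaining run has length at most $\lambda(h+\ell+1)$, where $\lambda$ depends only on $s$. Its input belongs to the language, so the adversary must present it and must spend $h$ errors on it. If the error rate is at most $1/(2\lambda)$ on inputs of length at least $\ell$, then

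$$h\le \tfrac12\,(h+\ell+1),\qquad\text{that is,}\qquad h\le \ell+1 .$$

This replaces the grammar conversion, the principal path, the case distinction and the thresholds. The other parts of the proof are streamlined versions of arguments of PSV.

### 1.1 Related Work

**Identification with Traces.** The closest work is PSV itself, and we know of no other proof of their trichotomy. From them we take the plan of bounding the relevant part of the target in terms of the number of observed states. The learner for exact traces, the short arguments for DFAs and TMs, and the two hard families are also theirs. Charikar, Kleinberg and Pabbaraju (2026) obtain identification from traces over a small alphabet, also under bounded corruption. Their traces are designed for the purpose of learning, whereas here they are dictated by an arbitrary machine.

**Pumping with Excluded Positions.** Lemma 4.4 is a variant of the pumping lemma with excluded positions of Bader and Moura (1982). Dömösi and Kudlek (1999) obtained a bound linear in the number of excluded positions. Pálvölgyi (2019) proves such a bound by counting branching nodes, and our count is of the same kind. The constants in those results depend on the whole language, which is unknown to our learner. We need a constant that depends only on the instructions used at unmarked steps, and we prove that version from scratch.

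**Learning Algorithms in the Limit.** Guessing an intersection of consistent hypotheses is a standard device; see Kleinberg and Wei (2025) for a recent use. Papazov and Flammarion (2025) use observed running times to make learning computable, and we do the same in Appendix A.

## 2 Model

The definitions are those of PSV.

**Definition 1** (Machines). A machine consists of finitely many states and instructions, a start state $q_0$, and a set $F$ of accepting states. At most one instruction applies in any configuration, and a machine that gets stuck before accepting rejects. DFAs and TMs are otherwise as in Sipser (1996).

A DPDA instruction has the form $(p,a,X)\to(q,w)$ with $|w|\le2$. In state $p$ with $X$ on top of the stack, it pops $X$, pushes $w$ and enters $q$. If $a$ is an input letter, the instruction consumes it. If $a=\epsilon$, it consumes nothing. If $a={\dashv}$, it consumes nothing and applies only when the input is exhausted. The stack initially holds one symbol. The DPDA accepts if it empties the stack with the input exhausted and its state in $F$, where $F$ may consist of all states.

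This includes the DPDA normal form assumed by PSV (their Remark 1), and our hard instances are in that normal form.

**Definition 2** (Identification with Traces). Let $M$ be the target machine and $K=L(M)$. For $x\in K$, the *trace* $c(x)$ is the sequence of configurations in the accepting run on $x$, and $|c(x)|$ is its number of entries. The learner receives pairs $(x_t,c(x_t))$, where $\{x_1,x_2,\dots\}=K$, and makes a guess after each pair. It *identifies* a class of machines if, for every target in the class and every enumeration, its guesses are eventually one fixed description of $K$.

**Definition 3** (Error Regimes). In *robust* identification, each presentation of $x$ comes with a sequence $\tilde c$ in place of $c(x)$. The edit distance $e$ between the two obeys one of the following bounds, whose parameters are known to the learner.

- *Constant rate:* for a fixed $\alpha\in(0,1)$, we have $e\le\alpha|c(x)|$ whenever $|x|\ge\ell_\alpha$.
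- *Diminishing rate:* for every $\alpha\in(0,1)$, we have $e\le\alpha|c(x)|$ whenever $|x|\ge\ell_\alpha$.
- *Finite error:* we have $e\le C$ whenever $|x|\ge\ell_C$.

**Assumption 1.** Every state that occurs in $\tilde c$ is a state of $M$.

In the robust setting, the alphabets and the number of tapes are fixed. PSV take the alphabets to be binary, and we allow any fixed finite size. Thus at most $d$ instructions leave any state, for a known constant $d$. Up to renaming states, there are finitely many machines with a given number of states.

### 2.1 Useful Facts

A *submachine* of $M$ has the same start state as $M$ and some of its states, instructions and accepting states. The following fact is immediate.

**Fact 2.1.** *A submachine of $M$ accepts only words of $L(M)$. It accepts $x\in L(M)$, by the same run, if it retains the instructions and the final accepting state of that run.*

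Both impossibility results use Gold's diagonal argument.

**Fact 2.2** (after Gold, 1967). *Let $w_1,w_2,\dots$ be distinct words. Let $M_i$ recognize $\{w_1,\dots,w_i\}$, and let $M_\infty$ recognize $\{w_1,w_2,\dots\}$. Suppose that for each $n$, a single sequence $\tau_n$ is a permitted corruption of the trace of $w_n$ in every $M_i$ with $n\le i\le\infty$. Then no learner robustly identifies all these machines.*

*Proof.* In phase $i=1,2,\dots$, present $(w_i,\tau_i)$ and repeat it until the learner guesses $L(M_i)$. If phase $i$ never ends, the learner fails on a valid enumeration for $M_i$. If every phase ends, the learner is wrong infinitely often on a valid enumeration for $M_\infty$. $\square$

## 3 Identification with Perfect Trace

**Theorem 3.1** (PSV, Theorem 3.1). *The class of all TMs, with arbitrary finite tape alphabets, is identifiable with traces.*

*Proof.* A trace reveals the start state, the instructions used, and an accepting state. Guess the submachine of $M$ formed by everything revealed so far. The guesses only grow and $M$ is finite, so they are eventually equal to one submachine $N$. By Fact 2.1, $N$ accepts every $x_t$ and nothing outside $K$. Hence $L(N)=K$. $\square$

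## 4 Robust Identification in the Limit

**Overview of technique.** We first give a learner that succeeds whenever the states used on long inputs are close to the observed states. We then check this condition for each class.

**Notation.** Fix the target and the corrupted enumeration. Let $S$ be the set of states that occur in at least one observed trace. It is finite by Assumption 1, and we write $s=|S|$. The *depth* of a state is its distance from $S\cup\{q_0\}$ in the directed graph that has an edge $p\to q$ for each instruction of $M$ leading from $p$ to $q$.

An entry of $c(x)$ is *hidden* if its state is outside $S$. Let $h(x)$ be the number of hidden entries. We use two observations.

**(H1)** *For every $x\in K$, the bounds of Definition 3 hold with $h(x)$ in place of $e$.* Indeed, $x$ is presented at some time, and every hidden entry must then be deleted or substituted.

**(H2)** *Every state in $c(x)$ has depth at most $h(x)$.* To see this, walk backwards along the trace until reaching a state in $S\cup\{q_0\}$. Each move leaves a hidden entry.

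**Lemma 4.1.** *Fix a class of machines and an error regime. Suppose that the learner knows integer functions $\ell(\cdot)$ and $D(\cdot)$ such that, for every target and every permitted enumeration,*

$$\text{if } x\in K \text{ and } |x|\ge \ell(s), \text{ then every state in } c(x) \text{ has depth at most } D(s). \tag{$*$}$$

*Then the class is robustly identifiable.*

**Algorithm.** Let $s_t$ be the number of states observed up to time $t$. Call a word *long* if its length is at least $\ell(s_t)$, and *short* otherwise. Let $\mathcal H_t$ be the finite set of machines in the class that have at most $(s_t+1)(d+1)^{D(s_t)}$ states and accept all long examples seen so far. Guess

$$\{\text{short examples seen so far}\}\ \cup\ \bigcap_{N\in\mathcal H_t}L(N).$$

*Proof of Lemma 4.1.* Eventually $s_t=s$, and the finitely many short words of $K$ have all appeared. From then on $\mathcal H_t$ can only shrink, so it stabilizes. Each remaining machine accepts every long word of $K$, so the final guess contains $K$.

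Let $M'$ be the restriction of $M$ to the states of depth at most $D(s)$. It has at most $(s+1)(d+1)^{D(s)}$ states. By $(*)$ and Fact 2.1 it accepts every long word of $K$, so it is one of the remaining machines. Since $L(M')\subseteq K$, the final guess is contained in $K$. $\square$

Appendix A shows that this learner can be made computable and can output a single machine of the class.

**Remark 1.** The restriction to long words in $(*)$ is needed. On a short input, a TM or a DPDA with $\epsilon$-moves may pass through an arbitrarily long chain of states, all of which the adversary may delete. Lemmas 4.4 and B.2 of PSV omit this restriction, and their proofs treat short inputs as having short runs. Memorizing the short examples deals with this point.

### 4.1 Deterministic Finite Automata

**Theorem 4.2** (PSV, Theorem 4.1). *DFAs are robustly identifiable at every constant error rate $\alpha\in(0,1)$.*

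*Proof.* Let $q$ be a state on an accepting run, and let $y$ be a shortest word of $K$ whose run visits $q$. Split this run at a visit to $q$. Neither part repeats a state, since a loop could be cut out. So at most $2s$ entries of $c(y)$ are not hidden.

If $|y|\ge\ell_\alpha$, then (H1) gives $|c(y)|-2s\le\alpha|c(y)|$, and hence $|y|\le 2s/(1-\alpha)$. The depth of $q$ is at most $|y|$. Therefore $(*)$ holds with $\ell(s)=0$ and $D(s)=\ell_\alpha+s\lceil 2/(1-\alpha)\rceil$, and Lemma 4.1 applies. $\square$

### 4.2 Deterministic Pushdown Automata

**Theorem 4.3** (PSV, Theorem 4.3). *DPDAs are robustly identifiable at a diminishing error rate. They are not robustly identifiable at any constant error rate $\alpha\in(0,1)$.*

We view a run as a sequence of steps, each labeled by its instruction. The constant in the next lemma does not depend on the size of the automaton.

**Lemma 4.4** (Shortening). *Suppose that $k\ge1$ steps of an accepting run of a DPDA are marked, and that the unmarked steps use at most $r$ distinct instructions. Put $R=(r+1)^2$ and $\lambda(r)=R\,2^{R+2}$. Then one can delete unmarked steps so as to leave an accepting run, on a subsequence of the input, with fewer than $\lambda(r)\,k$ steps.*

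*Proof.* Pass to a shortest subsequence that contains all marked steps and is an accepting run.

Each step pops one symbol and pushes at most two. Let its *children* be the steps that later pop the symbols it pushed. The stack starts with one symbol and ends empty, so the steps form a binary tree rooted at the first step. A step and its descendants occupy an interval of the run, which we call its *block*. The net effect of a block on the stack is to remove the top symbol, and it reads nothing beneath that symbol. Any two blocks are nested or disjoint.

*Claim. A chain of nested blocks that all contain the same set of marks has at most $R$ members.*

The first step of such a block is either unmarked or the earliest mark of the common set. So there are at most $r+1$ possibilities for its instruction. The same holds for the last step, using the latest mark. A chain with more than $R$ members therefore contains blocks $I\supsetneq J$ with the same first instruction and the same last instruction. These blocks start in the same state, remove the same top symbol, and end in the same state. Hence replacing $I$ by $J$ leaves an accepting run on the letters read by the surviving steps. (Their order is unchanged, so any $\dashv$-steps still follow all the letters.) This run is shorter and keeps every mark, a contradiction that proves the claim.

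Now we count. The nonempty mark sets of blocks are pairwise nested or disjoint, so there are fewer than $2k$ of them. Indeed, together with the singletons they form a tree under inclusion that has $k$ leaves and at least two children at each inner node. Blocks with the same nonempty mark set intersect, so they form a chain. By the claim, fewer than $2kR$ blocks contain a mark.

The block of the root contains a mark. By the claim for the empty set, every step therefore lies at most $R$ levels below a step whose block contains a mark. Fewer than $2^{R+1}$ steps lie within $R$ levels below any given step, counting that step itself. So the run has fewer than $2kR\cdot2^{R+1}=\lambda(r)\,k$ steps. $\square$

**Lemma 4.5.** *In the diminishing regime, put $\alpha=1/(2\lambda(ds))$ and $\ell=\ell_\alpha$. Then $h(x)\le\ell+1$ for every $x\in K$ with $|x|\ge\ell$.*

*Proof.* In the run on $x$, mark every step that starts outside $S$, the last step, and $\ell$ steps that consume a letter. This makes $k\le h(x)+\ell+1$ marks. The unmarked steps start in $S$, so they use at most $ds$ instructions.

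Lemma 4.4 gives a word $y\in K$ with $|c(y)|\le\lambda(ds)\,k$ whose run contains all the marked steps. In particular $|y|\ge\ell$. Also $h(y)\ge h(x)$, because every hidden entry of $c(x)$ is the start of a marked step or the end of the last step. Applying (H1) to $y$ gives

$$h(x)\ \le\ h(y)\ \le\ \alpha\,|c(y)|\ \le\ \frac k2\ \le\ \frac{h(x)+\ell+1}{2}.$$

Hence $h(x)\le\ell+1$. $\square$

*Proof of Theorem 4.3.* By Lemma 4.5 and (H2), condition $(*)$ holds with $\ell(s)=\ell_{1/(2\lambda(ds))}$ and $D(s)=\ell(s)+1$. Lemma 4.1 gives the first statement.

For the second, let $m=\lceil2/\alpha\rceil$ and $w_n=a^nb^{mn}$ for $n\ge1$. While reading $a^n$, the machine $M_i$ builds a stack of height $n$ by pushing a fixed symbol for each $a$ after the first. If $i$ is finite, it also counts the $a$'s in its state and gets stuck on the $(i+1)$st. On the first $b$ it moves to $m$ states shared by all the machines. These count the $b$'s modulo $m$ and pop one symbol at every $m$th $b$. Thus $M_i$ accepts exactly the words $w_n$ with $n\le i$.

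Let $\tau_n$ be the trace of $w_n$ with its first $n+1$ entries deleted. It is the same for all $i\ge n$, including $i=\infty$. Its error rate is at most $(n+1)/(mn)\le\alpha$, so Fact 2.2 applies. $\square$

### 4.3 Turing Machines

**Theorem 4.6** (PSV, Theorem 4.5). *TMs are robustly identifiable with finite error. They are not robustly identifiable at a diminishing error rate.*

*Proof.* By (H1) and (H2), condition $(*)$ holds with $\ell(s)=\ell_C$ and $D(s)=C$. Lemma 4.1 gives the first statement.

For the second, let $w_n=a^n$. The machine $M_i$ sweeps its input without altering any tape, and checks in its finite control that the input is $a^n$ with $1\le n\le i$. If so, step $n+1$ enters a routine shared by all the machines, which runs for at least $n^2$ steps and accepts.

Again let $\tau_n$ be the trace with its first $n+1$ entries deleted. It is the same for all $i\ge n$, including $i=\infty$. Its error rate is at most $(n+1)/n^2\le2/n$, which is diminishing with $\ell_\alpha=\lceil2/\alpha\rceil$. Fact 2.2 applies. $\square$

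## 5 Conclusion and Future Work

The positive results for DPDAs and TMs hold for the same reason: on long inputs, only boundedly many entries of a trace lie outside the observed states. For TMs this follows directly from the error bound. For DPDAs it holds because a run can be shortened around its hidden steps, which defeats the padding that works for TMs. The learner still searches a very large finite family, and it would be interesting to know when corrupted traces allow an efficient reconstruction like the one in Section 3.

## A Omitted Details from Section 4

**Computability.** Given the parameters of the error regime, the learner only has to test whether finitely many machines accept finitely many words. This is decidable for DFAs and DPDAs. For TMs, keep a machine in $\mathcal H_t$ only if, for each long example $(x,\tilde c)$, it accepts $x$ within $|\tilde c|+C$ steps. The submachine $M'$ passes this test, because it has the same run as $M$ and $|c(x)|\le|\tilde c|+C$. The proof of Lemma 4.1 is therefore unchanged.

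**Guessing a single machine.** The guess is described by a finite set of words and a finite list of machines, and both stabilize. An empty list stands for the set of all words. For DFAs and TMs, the standard constructions for union and intersection turn this description into one machine.

For DPDAs, membership in the guess is decidable. Fix an effective list of all DPDAs. At time $t$, output the earliest of the first $t$ that agrees with the guess on all words of length at most $t$, or the first in the list if none does. Once the guess equals $K$, each machine that precedes the first DPDA for $K$ is eventually ruled out for good. The output therefore converges to that DPDA.
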